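# On the Price of Adaptation in Reversible Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive Markov chain Monte Carlo algorithm selects its transition kernels using its own output. We bound the harm this can do when the kernels are reversible with respect to the target and have nonnegative spectrum. The amount of adaptation in $n$ iterations is measured by a Dudley entropy integral $J_n$ over the sequences of kernels which the algorithm may select.

With no ergodicity assumption, the relative entropy to the target after $n$ iterations is at most twice its initial value plus $CJ_n^2$, where $C$ is absolute. In the worst case the order $J_n^2$ is attained. If every kernel converges from $L^\infty$ to $L^2$ at rate $e^{-\phi(n)}$, with $\phi(n)\le n$, and the initial density relative to the target is bounded, then ergodic averages of bounded functions have error of order at most $(1+J_n)/\sqrt{\phi(n)}$. No drift, minorization or containment condition is used.

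For a bounded, finite dimensional, log-Lipschitz family with rate $\exp(-cn^b)$, $0<b<1$, this gives a sharp threshold. Parameter changes bounded by a nonrandom sequence $o(t^{b-1})$ preserve the law of large numbers, while changes of order $t^{b-1}$ can make the algorithm transient.

**Key words:** Adaptive chains; Chaining; Containment; Gibbs sampler; Metropolis algorithm; Relative entropy; Weak Poincaré inequality.

## 1 Introduction

Markov chain Monte Carlo (MCMC) algorithms are commonly tuned while they run. Proposal covariances, scan probabilities and mixture weights are all revised in the light of the output. Gelfand and Sahu (1994) made two observations about this practice. Along a deterministic sequence of reversible kernels sharing the invariant distribution $H$, the eigenvalue bounds of the separate kernels multiply, so that switching costs nothing. Yet, in an example due to G. O. Roberts, choosing between two $H$-invariant kernels according to the current state produces the wrong limit. They therefore adapted only finitely often. These observations leave a question: how much adaptation can be tolerated if our only information about convergence is the rate of each kernel run by itself?

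The later literature, stimulated by Haario et al. (2001), has mostly assumed more. Roberts and Rosenthal (2007) obtain convergence from diminishing adaptation and *containment*, a stability property of the adaptive process itself. Stability is usually supplied by a drift function common to the kernels; see Andrieu and Moulines (2006), Saksman and Vihola (2010), Fort et al. (2011) and, for subgeometric rates, Atchadé and Fort (2010), Bai et al. (2011) and Brown and Rosenthal (2024). Other hypotheses are simultaneous uniform ergodicity (Laitinen and Vihola 2024) and simultaneous Wasserstein contraction (Hofstadler and Rudolf 2026). Craiu et al. (2015), and Chimisov et al. (2018) in their result for local drift conditions, avoid a common drift function by restricting where adaptation may act.

Here we answer the question for reversible kernels with nonnegative spectrum. We attach to any adaptive scheme a number $J_n$ and show that $J_n^2$ bounds the relative entropy which adaptation can create (Theorem 1). A kernel which converges at rate $e^{-\phi(n)}$ can absorb an amount of order $\phi(n)$. Consequently the law of large numbers holds for bounded functions, from any absolutely continuous start, when $\phi(n)\to\infty$ and
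$$J_n^2=o(\phi(n))$$
(Theorems 2 and 3). If $k$ parameters enter the kernel in a log-Lipschitz way and move from a fixed value by at most $\varepsilon_t$ at iteration $t$, then $J_n^2\le 24k\sum_{t\le n}\varepsilon_t$. Theorems 4 and 5 show that the entropy bound is of the right order and that $o$ cannot be replaced by $O$.

Several ingredients are known. The entropy change achievable by feedback is limited by the information which the controller uses (Touchette and Lloyd 2000; Cao and Feito 2009), and Russo and Zou (2016) bound selection bias in the same way. That principle is not enough here, since a continuous tuning parameter can carry infinite information. Chaining is due to Dudley (1967), and Asadi et al. (2018) combined it with mutual information for subgaussian processes. The comparison of one-step entropy loss with a Dirichlet form goes back to Miclo (1997), and the conditioning argument for deviation bounds to Csiszár (1984). The new step is Lemma 2. It bounds the effect of the fine detail of the tuning by the entropy dissipated at the finer resolutions. This yields a closed system of inequalities in which the number of iterations does not appear.

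Our results do not contain those based on drift conditions, which also cover nonreversible kernels and unbounded functions.

Section 2 gives notation and defines $J_n$. Section 3 proves the entropy bound and Section 4 draws the consequences for ergodic behavior. Section 5 presents two examples which establish sharpness.

## 2 Adaptive Algorithms and the Amount of Adaptation

### 2.1 Notation and Review

Let $H$ be a probability measure on a standard Borel space. We write $Hf=\int f\,dH$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{Var}$ refer to $L^2(H)$. Outside Section 5.2, $C$ and $c$ denote positive absolute constants which may change from line to line.

Call a transition kernel $P$ *admissible* if it is $H$-reversible and $\langle f,Pf\rangle\ge0$ for all $f$. Random scan Gibbs samplers are admissible, being averages of projections. So are random walk Metropolis kernels with normal or $t$ increment density $q$ and target density $h$, because $q(v-u)$ and $\min(h(u),h(v))$ are positive definite kernels (compare Baxendale 2005). If $P$ is any reversible kernel, $(I+P)/2$ is admissible. The Dirichlet form is
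$$\mathcal E_P(f)=\langle f,(I-P)f\rangle=\tfrac12\iint (f(u)-f(v))^2H(du)P(u,dv).$$

Let $\{P_\theta:\theta\in\Theta\}$ be a measurable family of admissible kernels. An *adaptive chain* is a process $(u^{(t)},\theta_t)$, adapted to a filtration $(\mathcal F_t)$, with
$$\Pr(u^{(t+1)}\in\cdot\mid\mathcal F_t)=P_{\theta_t}(u^{(t)},\cdot).\tag{1}$$
Admissibility is thus part of the definition throughout. The marginal distribution of $u^{(t)}$ is $H^{(t)}$.

Relative entropy is denoted by $\mathrm{KL}$, and $\operatorname{Ent}(\rho)=\int\rho\log\rho\,dH$ for a probability density $\rho$. We use its convexity, its chain rule and the variational inequality
$$\int F\,d\mu\le \mathrm{KL}(\mu\mid\nu)+\int(e^F-1)\,d\nu.\tag{2}$$

### 2.2 Measuring Adaptation

Let $d(P,P')$ be the least $\delta\in[0,\infty]$ such that $e^{-\delta}P'(u,B)\le P(u,B)\le e^{\delta}P'(u,B)$ for all $u$ and $B$. A *$\delta$-approximation* is an adapted $\Theta$-valued process $(Y_t)_{t<n}$ such that, almost surely, $d(P_{\theta_t},P_{Y_t})\le\delta$ for all $t<n$. Let $N_n(\delta)$ be the least number of values taken by the whole path $(Y_0,\dots,Y_{n-1})$ of such an approximation. Define
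$$J_n=\int_0^1\sqrt{\log N_n(\delta)}\,d\delta.\tag{3}$$
Deterministic switching has $J_n=0$. An unrestricted choice between two kernels at every iteration has $J_n^2\le n\log2$.

The main intermediate case is that in which $\Theta$ is a subset of a $k$ dimensional normed space and
$$d(P_\theta,P_{\theta'})\le|\theta-\theta'|,\qquad |\theta_t-\theta_{t-1}|\le\varepsilon_t,\tag{4}$$
with nonrandom $\varepsilon_t$. Put $\ell_n=\sum_{t=1}^n\varepsilon_t$.

**Lemma 1:** *Under (4), $J_n^2\le24k\ell_n$ if $\theta_0$ is nonrandom. In any case $J_n^2\le 24k(\ell_n+\operatorname{diam}\Theta)$.*

**Proof:** Let $\theta_0$ be nonrandom. Take a maximal $\delta/2$-separated subset of $\Theta$ containing it, and set $Y_0=\theta_0$. Leave $Y_t$ unchanged until the sum $a$ of the $\varepsilon_t$ since the last reset exceeds $\delta/2$. Then reset it to a point of the subset within $\delta/2$ of $\theta_t$. This is a $\delta$-approximation with nonrandom reset times.

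Each new value lies within $a+\delta$ of the old one. By comparing volumes, it has at most $(5+4a/\delta)^k\le e^{6ka/\delta}$ possibilities. Hence $\log N_n(\delta)\le6k\ell_n/\delta$, and we integrate. A random $\theta_0$ is reached from a fixed point by one further step, of size at most $\operatorname{diam}\Theta$. ∎

### 2.3 Additional Remarks

If $P_\theta=\int K_z\,q_\theta(z)\,\nu(dz)$ for fixed kernels $K_z$, then $d(P_\theta,P_{\theta'})\le\sup_z|\log(q_\theta(z)/q_{\theta'}(z))|$. After rescaling the norm, the first condition in (4) therefore holds for scan probabilities or mixture weights bounded away from zero. It also holds for random walk Metropolis with $t$ increments whose scale matrix ranges over a compact set of positive definite matrices. There $K_z$ proposes $u\pm z$ with equal probability. Neither case places a condition on the target. Normal increments are treated in Section 4.2.

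Finite dimension is not essential. Suppose the family has $d$-nets of logarithmic size at most $A\delta^{-p}$, with $p<1$, and that $d(P_{\theta_t},P_{\theta_{t-1}})\le\varepsilon_t$. The construction above makes at most $1+2\ell_n/\delta$ selections from a $\delta/2$-net. Hence $J_n^2=O(1+\ell_n)$ again.

## 3 Loss of Stationarity through Adaptation

### 3.1 Theoretical Results

We first study one transition, from $U$ to $V$, as seen by observers who know the tuning to increasing accuracy. Let $\mathcal G_0\subset\dots\subset\mathcal G_r$ be finite $\sigma$-fields. Let $P_j$ be a $\mathcal G_j$-measurable admissible kernel, with
$$d(P_j,P_{j-1})\le\delta_j,\qquad \Delta=\sum_{j=1}^r\delta_j\le\frac1{200}.$$
Assume that
$$\kappa=E\,\mathrm{KL}\big(\operatorname{law}(V\mid\mathcal G_r,U)\mid P_r(U,\cdot)\big)<\infty .$$
Assume also that $U$ has conditional densities $\rho_j$ given $\mathcal G_j$, with $E\operatorname{Ent}(\rho_j)<\infty$. Then $V$ has conditional densities too, say $\rho_j'$. Put
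$$\Pi(du,dv)=H(du)P_0(u,dv),\qquad f_j=\sqrt{\rho_j},\qquad g_j=\sqrt{P_0\rho_j},$$
$$D_j=E\int(f_j(u)-g_j(v))^2\,d\Pi\le2 .$$

**Lemma 2:** *For $0\le j\le r$ we have $E\,\mathcal E_{P_0}(f_j)\le D_j$ and*
$$E\operatorname{Ent}(\rho_j')+\tfrac12D_j\le E\operatorname{Ent}(\rho_j)+4\kappa+432S^2,\qquad S=\sum_{i=1}^r\delta_i\sqrt{D_i}.\tag{5}$$

**Proof:** Fix $j$ and write $f=f_j$, $g=g_j$. Since $\Pi$ is symmetric,
$$\int(f(u)-g(v))^2d\Pi=(1-\|P_0f\|^2)+\|P_0f-g\|^2.$$
Since the spectrum of $P_0$ lies in $[0,1]$,
$$\|f-P_0f\|^2\le\mathcal E_{P_0}(f)\le1-\|P_0f\|^2.$$
This proves the first assertion and also gives $E\|f-g\|^2\le2D_j$. With $p=g(v)-f(u)$ and $q=g(u)-f(u)$, it follows that
$$E\int(p^2+q^2)\,d\Pi\le3D_j.\tag{6}$$

Let $\tilde E$ denote expectation when $V$ is instead drawn from $P_r(U,\cdot)$, and let $\tilde\rho$ be its conditional density given $\mathcal G_j$ in that case. The true joint law of $(\mathcal G_r,U,V)$ has relative entropy $\kappa$ with respect to this one. Almost surely,
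$$\log\rho_j'(V)=\log\rho_j(U)+2\log\frac{g(V)}{f(U)}+\log\frac{\tilde\rho(V)}{g(V)^2}+\log\frac{\rho_j'(V)}{\tilde\rho(V)}.$$
The last term has expectation at most $\kappa$. Apply (2) to each of the two middle logarithms; the resulting integrals are finite because $P_r\le2P_0$. We obtain
$$E\operatorname{Ent}(\rho_j')\le E\operatorname{Ent}(\rho_j)+4\kappa+2\tilde E\Big[\frac{g(V)}{f(U)}-1\Big]+E\int\frac{(\tilde\rho-g^2)^2}{g^2}\,dH.\tag{7}$$

Let $w_i$ be the density of $H(du)(P_i-P_{i-1})(u,dv)$ with respect to $\Pi$. It is $\mathcal G_i$-measurable and, almost everywhere,
$$w_i(u,v)=w_i(v,u),\qquad |w_i|\le\delta_ie^{\Delta}\le2\delta_i,\qquad\int w_i(u,v)P_0(u,dv)=0.\tag{8}$$
For each $i$ write $l=\max(i,j)$. We estimate the last two terms of (7) in turn.

*The linear term.* Since $E(\rho_r\mid\mathcal G_l)=\rho_l$,
$$\tilde E\,\frac{g(V)}{f(U)}=1-\tfrac12D_j+\sum_{i=1}^rI_i,\qquad I_i=E\int\rho_l(u)\,w_i(u,v)\frac{g(v)}{f(u)}\,d\Pi.$$
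Here $\rho_l$ vanishes where $f$ does. Define
$$\tau(u,v)=2\,\frac{g(v)-g(u)}{g(v)+g(u)},$$
with $0/0=0$. Then $\tau$ is antisymmetric, $|\tau|\le2$, and $f(u)\tau=(p-q)-(p+q)\tau/2$. Consequently
$$f(u)^2\tau^2\le4(p^2+q^2),\qquad \frac{g(v)}{f(u)}=\frac{g(u)}{f(u)}+\tau+\frac{(p+q)\tau}{2f(u)}.\tag{9}$$

Substitute this decomposition in $I_i$. Its first part contributes zero, by (8). For its third part, bound $|w_i|$ by $2\delta_i$ and use $E(\rho_l\mid\mathcal G_j)=f^2$. By (6) and (9), the contribution is at most
$$\delta_i\,E\int|p+q|\,f(u)|\tau|\,d\Pi\le 2\sqrt2\,\delta_i\cdot3D_j\le9\delta_iD_j.$$
For the second part, $w_i\tau$ is antisymmetric. Its contribution is therefore $\tfrac12E\int(\rho_l(u)-\rho_l(v))w_i\tau\,d\Pi$, which is at most
$$\delta_i\Big(E\int(f_l(u)-f_l(v))^2d\Pi\Big)^{1/2}\Big(E\int(f_l(u)+f_l(v))^2\tau^2d\Pi\Big)^{1/2}.$$
The first expectation is at most $2D_l$. The second is at most $4E\int f(u)^2\tau^2d\Pi\le48D_j$. So this contribution is at most $10\delta_i\sqrt{D_lD_j}$. As $\sqrt{D_l}\le\sqrt{D_i}+\sqrt{D_j}$, we conclude that
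$$2\tilde E\Big[\frac{g(V)}{f(U)}-1\Big]\le-D_j+38\Delta D_j+20S\sqrt{D_j}.\tag{10}$$

*The quadratic term.* By reversibility and (8), $\tilde\rho-g^2=\sum_iE(e_i\mid\mathcal G_j)$, where
$$e_i(v)=\int\big(f_l(u)^2-g_l(v)^2\big)\,w_i(u,v)\,P_0(v,du).$$
Put $z_l(v)=\int(f_l(u)-g_l(v))^2P_0(v,du)$, so that $E\int z_l\,dH=D_l$. The Cauchy–Schwarz inequality gives $|e_i|\le4\delta_ig_l\sqrt{z_l}$. Since $E(g_l^2\mid\mathcal G_j)=g^2$, its conditional form gives
$$\big(E(e_i\mid\mathcal G_j)\big)^2\le16\delta_i^2g^2E(z_l\mid\mathcal G_j).$$
By Minkowski's inequality, the last term of (7) is at most
$$16\big(S+\Delta\sqrt{D_j}\big)^2\le32S^2+32\Delta^2D_j.\tag{11}$$

Finally, $38\Delta+32\Delta^2\le1/4$ and $20S\sqrt{D_j}\le D_j/4+400S^2$. Inserting (10) and (11) in (7) gives (5). ∎

The error $S^2$ in (5) is the same for every observer, and it is built from the quantities $D_i$ which appear on the left. This allows it to be absorbed after summing over time. We do so under a general probability $Q$, because we shall later condition on rare events. The next lemma does not use (1).

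**Lemma 3:** *Suppose $J_n<\infty$, and let $Y$ be an approximation attaining $N_n(1/600)$. Let $Q\ll\Pr$, and suppose that*
$$E_0=\mathrm{KL}\big(Q(u^{(0)}\in\cdot)\mid H\big),\qquad \bar\kappa=\sum_{t<n}E_Q\,\mathrm{KL}\big(Q(u^{(t+1)}\in\cdot\mid\mathcal F_t)\mid P_{\theta_t}(u^{(t)},\cdot)\big)$$
*are finite. For $t\le n$, let $\rho^{(t)}$ be the conditional density under $Q$ of $u^{(t)}$ given $(Y_s)_{s\le\min(t,n-1)}$. Then, with $\Gamma=2E_0+8\bar\kappa+CJ_n^2$,*
$$\max_{t\le n}E_Q\operatorname{Ent}(\rho^{(t)})\le\Gamma,\qquad\sum_{t<n}E_Q\,\mathcal E_{P_{Y_t}}\Big(\sqrt{\rho^{(t)}}\Big)\le2\Gamma.\tag{12}$$

**Proof:** Put $a_j=2^{-j}/600$. Let $Y^j$ attain $N_n(a_j)$, with $Y^0=Y$. Fix $r$. At time $t<n$, apply Lemma 2 under $Q$ with
$$U=u^{(t)},\quad V=u^{(t+1)},\quad \mathcal G_j=\sigma(Y^i_s:i\le j,\ s\le t),\quad P_j=P_{Y^j_t},\quad\delta_j=3a_j.$$
Denote the resulting quantities by $\kappa_t$, $D_{j,t}$ and $S_t$. Convexity and the inequality $P_{\theta_t}\le e^{a_r}P_r$ give $\sum_t\kappa_t\le\bar\kappa+na_r$.

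Between two transitions $\mathcal G_j$ is enlarged. This raises the expected entropy of the conditional density of the state by a conditional mutual information, which is at most the conditional Shannon entropy of the newly revealed variables. Including the initial conditioning, these increases total at most
$$L_j=\sum_{i\le j}\log N_n(a_i).$$
In particular, by induction on $t$, the densities exist and their entropies are finite.

Put $A=E_0+4(\bar\kappa+na_r)$ and $W=\sum_{t<n}S_t^2$, which is finite. Summing (5) shows that, for each $j$, the expected conditional entropy at any time $t\le n$ and the sum $\frac12\sum_{t<n}D_{j,t}$ are each at most
$$A+L_j+432W.\tag{13}$$
By Minkowski's inequality,
$$\sqrt W\le\sum_{j=1}^r\delta_j\Big(\sum_{t<n}D_{j,t}\Big)^{1/2}\le\Delta\sqrt{2A}+\sum_{j=1}^r\delta_j\sqrt{2L_j}+\Delta\sqrt{864\,W}.$$
Now $\Delta\sqrt{864}<1/2$. Also, since $N_n$ is nonincreasing,
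$$\sum_j\delta_j\sqrt{L_j}\le6\sum_{i\ge0}a_i\sqrt{\log N_n(a_i)}\le12J_n,\qquad\sqrt{L_0}\le600J_n.$$
Hence $W\le16\Delta^2A+CJ_n^2$. As $432\cdot16\Delta^2<1$, expression (13) with $j=0$ is at most $2A+CJ_n^2$. Use the first assertion of Lemma 2 and let $r\to\infty$. ∎

To allow general starting distributions, we shall work on an event $A_0\in\mathcal F_0$ for which
$$\Pr(A_0,\ u^{(0)}\in\cdot)\le M\,H(\cdot),\qquad M\ge1.\tag{14}$$

**Theorem 1:** *Every adaptive chain with admissible kernels satisfies*
$$\mathrm{KL}(H^{(n)}\mid H)\le2\,\mathrm{KL}(H^{(0)}\mid H)+CJ_n^2.\tag{15}$$
*If $J_n<\infty$ and (14) holds, then for every measurable set $B$,*
$$\Pr(A_0,\ u^{(n)}\in B)\le Me^{CJ_n^2}H(B)^{1/10}.\tag{16}$$

**Proof:** For (15), take $Q=\Pr$ in Lemma 3, so that $\bar\kappa=0$, and use convexity.

Next let $G\subset A_0$ have probability $e^{-L}>0$, and take $Q=\Pr(\cdot\mid G)$. By (1) and the chain rule, $\bar\kappa\le \mathrm{KL}(Q\mid\Pr)=L$. By (14), $E_0\le L+\log M$. Thus
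$$\Gamma\le10L+2\log M+CJ_n^2.\tag{17}$$
If $G=A_0\cap\{u^{(n)}\in B\}$, then $\rho^{(n)}$ is supported on $B$. Hence $\log(1/H(B))\le\Gamma$, which gives (16). ∎

### 3.2 Parallel Chains

Gelfand and Sahu tune a kernel shared by $m$ parallel chains, which move independently given the past. One iteration of such a system may be regarded as $m$ successive moves of one coordinate each. These moves are admissible for $H^{\otimes m}$, and their order is deterministic. The covering numbers are therefore no larger than those of the shared tuning sequence.

Relative entropy with respect to a product measure is superadditive. If the chains start independently from $H^{(0)}$ and have marginals $H_i^{(n)}$, then (15) gives
$$\frac1m\sum_{i=1}^m\mathrm{KL}(H_i^{(n)}\mid H)\le2\,\mathrm{KL}(H^{(0)}\mid H)+\frac{CJ_n^2}{m}.$$
The chains share the price of adaptation, however slowly they mix.

## 4 Ergodic Behavior under Infinitely Often Adaptation

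### 4.1 Theoretical Results

We describe the convergence of the separate kernels by a number $\phi=\phi(n)\in(0,n]$ such that
$$\|P_\theta^nf-Hf\|\le e^{-\phi}\|f\|_\infty\quad\text{for all }\theta\text{ and all bounded }f.\tag{18}$$
If the nontrivial spectra are bounded by $\beta^{(*)}<1$, we may take $\phi(n)=(1-\beta^{(*)})n$. Slower rates are equally allowed. We need the standard relation between (18) and a weak Poincaré inequality (Röckner and Wang 2001; Andrieu et al. 2022).

**Lemma 4:** *Condition (18) implies*
$$\operatorname{Var}f\le\frac{4n}{\phi}\mathcal E_{P_\theta}(f)+e^{-\phi}\|f\|_\infty^2.\tag{19}$$
*Conversely, suppose $P$ is admissible, $0<\gamma\le1$, and $\operatorname{Var}f\le\mathcal E_P(f)/\gamma+\eta\|f\|_\infty^2$ for all bounded $f$. Then $\|P^nf-Hf\|^2\le(e^{-\gamma n}+\eta)\|f\|_\infty^2$.*

**Proof:** By (18), the spectral component of $f-Hf$ in $[e^{-\phi/(2n)},1]$ has squared norm at most $e^{-\phi}\|f\|_\infty^2$. On the rest of the spectrum, $1-s\ge\phi/(4n)$. This gives (19).

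For the converse, let $\|f\|_\infty=1$ and $v_t=\operatorname{Var}P^tf$. Then $v_{t+1}\le v_t-\mathcal E_P(P^tf)\le v_t-\gamma(v_t-\eta)$, and we iterate. ∎

In a family of finite $d$-diameter the Dirichlet forms are comparable. When $\phi(n)\to\infty$, Lemma 4 then shows that (18) need only be checked for one kernel, at the cost of a constant factor in $\phi$ for large $n$.

**Theorem 2:** *Consider an adaptive chain with admissible kernels satisfying (14) and (18). Let $\psi_0,\dots,\psi_{n-1}$ be measurable functions with $|\psi_t|\le1$ and $H\psi_t=0$. Then, for every $\xi>0$,*
$$\Pr\Big(A_0,\ \Big|\frac1n\sum_{t<n}\psi_t(u^{(t)})\Big|\ge\xi\Big)\le3M\exp\Big(CJ_n^2-\frac{\xi^2\phi(n)}{1000}\Big).\tag{20}$$

**Proof:** We use (18) only through (19). Let $f\ge0$ with $\|f\|=1$. Apply (19) to $\min(f,e^{\phi/4})$, whose Dirichlet form is no larger than that of $f$. This yields
$$\operatorname{Var}f\le\frac{8n}\phi\mathcal E_{P_\theta}(f)+2e^{-\phi/2}+2\int_{\{f>e^{\phi/4}\}}f^2\,dH .$$
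The integral is at most $2(\operatorname{Ent}(f^2)+1)/\phi$, and $e^{-\phi/2}\le2/\phi$. Hence
$$\operatorname{Var}f\le\frac8\phi\big(n\,\mathcal E_{P_\theta}(f)+\operatorname{Ent}(f^2)+1\big).\tag{21}$$
Moreover,
$$\int\psi_tf^2dH=\int\psi_t\,(f^2-(Hf)^2)\,dH\le2\sqrt{\operatorname{Var}f}.$$

We may assume $J_n<\infty$. Let $G$ be the part of $A_0$ on which the average is at least $\xi$. Suppose $\Pr(G)=e^{-L}>0$, and put $Q=\Pr(\cdot\mid G)$. Apply (21) with $f=\sqrt{\rho^{(t)}}$ and $\theta=Y_t$, as in Lemma 3. By (12),
$$\xi^2\le\frac4n\sum_{t<n}E_Q\operatorname{Var}\sqrt{\rho^{(t)}}\le\frac{32}{\phi}(3\Gamma+1).$$
Together with (17), this gives
$$L\ge\frac{\xi^2\phi}{960}-\frac15\log M-CJ_n^2-\frac1{30}.$$
The same argument applies to $-\psi_t$. Adding the two bounds gives (20). ∎

Under (4), with fixed $\theta_0$ and initial density at most $M$, the error of an ergodic average is thus of order at most
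$$\sqrt{\frac{1+\log M+k\ell_n}{\phi(n)}},$$
with an absolute constant.

**Theorem 3:** *Consider an adaptive chain with admissible kernels and $H^{(0)}\ll H$. Suppose (18) holds for all large $n$, with $\phi(n)\to\infty$.*

*(a) If $J_n^2=o(\phi(n))$, then $n^{-1}\sum_{t<n}\psi(u^{(t)})\to H\psi$ in probability for every bounded measurable $\psi$. The convergence is almost sure if $\phi(n)/\log\log n\to\infty$.*

*(b) The hypothesis of (a) holds if (4) holds, $\Theta$ is bounded and $\ell_n=o(\phi(n))$. If, in addition, $\varepsilon_t$ is nonincreasing and $\phi(n)/\log n\to\infty$, then $H^{(n)}\to H$ in variation distance.*

**Proof:** Let $A_0$ be the event that $dH^{(0)}/dH$ is at most $M$ at $u^{(0)}$. It satisfies (14), and its probability tends to one as $M\to\infty$.

(a) We may take $|\psi|\le1$ and $H\psi=0$. Convergence in probability follows from (20). Under the extra condition, (20) is summable along $n_i=\lceil(1+\xi)^i\rceil$. Between consecutive $n_i$ the average changes by at most $2\xi+o(1)$. The Borel–Cantelli lemma gives the almost sure statement.

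(b) The first assertion is Lemma 1. For the second, conditioning on $A_0$ lets us assume that the initial density is bounded. Then $H^{(t)}$ has a density $h^{(t)}$ with respect to $H$, by Theorem 1. By Lemma 1, the chain restarted at any time $s$ and run for $T$ steps has
$$J_T^2\le24k(\ell_T+\operatorname{diam}\Theta)=o(\phi(T)),$$
uniformly in $s$.

Let $B_t=\{h^{(t)}>2\}$, so that $H(B_t)\le1/2$. Call time $t$ *good* if $u^{(t)}\notin B_t$. For the chain restarted at $s$, the event that $s$ is good satisfies (14) with $M=2$.

Apply Theorem 2 over the times $s,\dots,s+T$, where $T\ge1$. Take $\xi=1/4$, the function $0$ at time $s$, and the functions $1_{B_t}-H(B_t)$ afterwards. The probability that $s$ is good and the next $T$ times are not is then at most a number $p_T$ which does not depend on $s$. Since $\phi(T)/\log T\to\infty$, we have $\sum_Tp_T<\infty$. Similarly, the probability that no time up to $n$ is good tends to zero.

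Decompose according to the last good time up to $n$ and use (16). For any $T_0$ there is a constant $C(T_0)$ such that, uniformly in $B$ as $n\to\infty$,
$$H^{(n)}(B)\le C(T_0)\,H(B)^{1/10}+\sum_{T>T_0}p_T+o(1).$$
Consequently, given $\eta>0$, there is $M'$ such that $H^{(n)}\{h^{(n)}>M'\}\le\eta$ for all large $n$.

Now fix a large $T$ and let $s=n-T$. Choose a point $y$ within $T^{-2}$ of $\theta_s$ from a fixed net of size $O(T^{2k})$. Since $\varepsilon_t$ is nonincreasing and $\ell_n=o(n)$, we have $\varepsilon_t\to0$. So, for large $n$, every $\theta_t$ with $s\le t<n$ is within $2T^{-2}$ of $y$. Replacing the kernels one at a time gives, for $|\psi|\le1$,
$$\big|E(\psi(u^{(n)})\mid\mathcal F_s)-P_y^T\psi(u^{(s)})\big|\le4/T.$$
On the event $h^{(s)}(u^{(s)})\le M'$, sum (18) over the possible values of $y$. We obtain
$$\limsup_{n\to\infty}\ \sup_{|\psi|\le1}|H^{(n)}\psi-H\psi|\le\frac4T+2\eta+M'\,O(T^{2k})\,e^{-\phi(T)}.$$
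Let $T\to\infty$ and then $\eta\to0$. ∎

### 4.2 Normal Proposals

Consider random walk Metropolis with normal increment density $q_\Sigma$. Let $\Sigma$ range over a compact convex set of positive definite matrices, and let it move by at most a nonrandom $\varepsilon_t$ at iteration $t$. Ratios of normal densities are unbounded, so the first condition in (4) may fail. The argument survives at the cost of a logarithm.

Choose a fixed, wider normal density $\bar q$, so that $q_\Sigma(z)/\bar q(z)\le C_1e^{-c_1|z|^2}$. For $n\ge2$, let $\tilde P_\Sigma$ be the admissible Metropolis kernel with increment density
$$\tilde q_\Sigma=(1-1/n)\,q_\Sigma+\bar q/n.$$
With constants depending only on the set of matrices,
$$|\nabla_\Sigma\log\tilde q_\Sigma(z)|\le C_2(1+|z|^2)\min\big(1,\ nC_1e^{-c_1|z|^2}\big)\le C_3\log n.$$
By Lemma 1, the integral (3), computed for the family $\tilde P_\Sigma$, has square $O((1+\ell_n)\log n)$.

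Apply Lemma 3 to the original process, with $\tilde P_\Sigma$ as the reference kernels. Since $P_\Sigma\le(1-1/n)^{-1}\tilde P_\Sigma$, the quantity $\bar\kappa$ increases by at most 2. For the same reason, (19) for $P_\Sigma$ implies (19) for $\tilde P_\Sigma$ with $\phi/2$ in place of $\phi$. The proofs of Theorems 2 and 3(a) now apply. Thus, if $H^{(0)}\ll H$ and (18) holds for large $n$, the strong law holds for bounded functions whenever
$$(1+\ell_n)\log n=o(\phi(n)).$$

## 5 Two Examples

The first example shows that the entropy integral gives the right order in Theorem 1. The second shows that the condition in Theorem 3 cannot be relaxed from $o$ to $O$.

### 5.1 A Single Adaptive Decision

**Theorem 4:** *Let $R:(0,1]\to[1,\infty)$ be nonincreasing, with $I=\int_0^1\sqrt{R(\delta)}\,d\delta<\infty$. There are an integer $n$ and an adaptive chain with admissible kernels on a finite state space, started from $H$, such that*
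$$\log N_n(\delta)\le R(\delta)\ \text{ for all }\delta\in(0,1],\qquad \mathrm{KL}(H^{(n)}\mid H)\ge cI^2.$$

**Proof:** Define integers $k_j\ge0$ by $k_0+\dots+k_j=\lfloor R(2^{-j})\rfloor$. Then
$$I\le\sum_{j\ge1}2^{-j}\sqrt{R(2^{-j})}\le\sqrt2\sum_{j\ge0}2^{-j}\sum_{i\le j}\sqrt{k_i}=2\sqrt2\sum_{j\ge0}2^{-j}\sqrt{k_j}.$$
Choose $r$ with $\sum_{j\le r}2^{-j}\sqrt{k_j}\ge I/3$. Below, $j$ ranges over the indices at most $r$ with $k_j>0$. Let $m$ be a common multiple of these $k_j$.

The state consists of $m$ pairs $(x_i,y_i)\in\{-1,1\}^2$, and $H$ is uniform. For $|\gamma|\le1/16$, define a symmetric stochastic matrix on one pair by
$$K_\gamma\big((x,y),(x',y')\big)=\tfrac14\big(1+\gamma(xy'+x'y)\big).$$
Let $P_{(i,\gamma)}$ apply $(I+K_\gamma)/2$ to pair $i$. This kernel is admissible, and $d(P_{(i,\gamma)},P_{(i,\gamma')})\le3|\gamma-\gamma'|$.

For each $j$, split $\{1,\dots,m\}$ into $k_j$ equal blocks. Let $s_{ji}$ be the sign of the sum of the initial $x$'s in the block containing $i$, with ties counted as positive. Put
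$$\gamma_i=\frac1{32}\sum_j2^{-j}s_{ji}.$$
Take $n=m$ and use $P_{(i,\gamma_i)}$ for the $i$th transition.

If $2^{-j-1}<\delta\le2^{-j}$, omitting the terms beyond level $j$ gives a $\delta$-approximation. It has at most $2^{k_0+\dots+k_j}\le e^{R(\delta)}$ paths, as required.

By Khintchine's inequality, $E(s_{ji}x_i)\ge\sqrt{k_j/(2m)}$. The final value $y_i'$ therefore satisfies
$$Ey_i'=\tfrac12E(\gamma_ix_i)\ge\frac{I}{192\sqrt{2m}}.$$
Superadditivity and Pinsker's inequality give $\mathrm{KL}(H^{(n)}\mid H)\ge\frac12\sum_i(Ey_i')^2\ge cI^2$. ∎

Theorems 1 and 4 determine, up to absolute constants, the greatest departure from stationarity permitted by any such bound $R$ on the covering numbers. In this example all the kernels are chosen at time zero. Hence the bound for deterministic switching does not carry over unchanged even to one decision based on the output.

### 5.2 A Transient Algorithm at the Threshold

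**Theorem 5:** *Let $0<b<1$. There is a bounded one-parameter family of admissible kernels on $\{1,2,\dots\}$ which satisfies (18), for large $n$, with $\phi(n)$ a constant multiple of $n^b$. For this family there is an adaptive chain satisfying (4), with $\varepsilon_t$ a constant multiple of $t^{b-1}$, such that $u^{(t)}\to\infty$ with positive probability.*

**Proof:** In this proof constants may depend on $b$. Let $a=(1-b)/b$ and $H(j)\propto4^{-j}j^a$. For $z=0,1$ and $j\equiv z\pmod 2$, put
$$K_z(j,j+1)=\frac1{8j^a},\qquad K_z(j+1,j)=\frac1{2(j+1)^a},$$
with the remaining mass on the diagonal. Both kernels are reversible and hold with probability at least $1/2$, so they are admissible. Let
$$P_\theta=\theta K_0+(1-\theta)K_1,\qquad \tfrac1{33}\le\theta\le\tfrac{32}{33}.$$
The first condition in (4) holds for the norm $33|\cdot|$.

*The rate.* By the Cauchy–Schwarz inequality,
$$(f(j)-f(1))^2\le2^j\sum_{i<j}2^{-i}(f(i+1)-f(i))^2.$$
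Summing over $j$ gives
$$\sum_j4^{-j}(f(j)-f(1))^2\le\sum_i4^{-i}(f(i+1)-f(i))^2\le C\,\mathcal E_{P_\theta}(f).$$
Separating the states above a level $L\ge1$, we obtain
$$\operatorname{Var}f\le CL^a\mathcal E_{P_\theta}(f)+C3^{-L}\|f\|_\infty^2.$$
Lemma 4 with $L=n^b$ gives the stated rate.

*The adaptation.* Start at $u^{(0)}=1$ and $\theta_0=1/33$. At time $t\ge1$, move $\theta$ toward the endpoint which favors the kernel containing the upward move from $u^{(t)}$. Move it by $\lambda t^{b-1}$, or by less if the endpoint is reached. The constant $\lambda$ will be chosen below.

Let $s_i$ be the time of the $i$th jump, with $s_0=0$, and let $Z_i=u^{(s_i)}\le i+1$. At state $j$, the probability of a jump lies between $1/(264j^a)$ and $1/(2j^a)$. Given the past, $(s_{i+1}-s_i)/(i+1)^a$ is therefore stochastically at most $1+264\zeta$, with $\zeta$ standard exponential. Since $1+a=1/b$, the strong law shows that
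$$\Pr\big(s_i\le B(i+1)^{1/b}\text{ for all }i\big)\to1\quad\text{as }B\to\infty,\tag{22}$$
uniformly in $\lambda$.

Consider a simple random walk started at 1 with upward probability $3/4$. Let $p>0$ be the probability that it is at least $(i+1)/4$ at every step $i$. Fix $B$ so that the probability in (22) is at least $1-p/2$. Define
$$G_i=\{Z_i\ge(i+1)/4,\ \ s_i\le B(i+1)^{1/b}\}.$$

Suppose $G_i$ holds, with $i\ge1$, and put $T=\lfloor Z_i^a/16\rfloor$. The parameter movement available at the times $s_i,\dots,s_i+T$ is at least
$$(T+1)\,\lambda\,(s_i+T)^{b-1}\ge\frac{\lambda\,4^{-a}}{16(B+1)^{1-b}}.$$
Choose $\lambda$ to make this at least 1. The chance of a jump before the endpoint is reached is then at most $T/(2Z_i^a)\le1/32$. At the endpoint, a jump is downward with probability at most $1/9$. So, on $G_i$, the next jump is upward with conditional probability at least $3/4$. This also holds for $i=0$, since the first jump is necessarily upward.

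Until some $G_i$ first fails, $(Z_i)$ therefore stochastically dominates the random walk. Combining this with (22), all the $G_i$ hold with probability at least $p/2$. On that event $u^{(t)}\to\infty$. ∎

In this example $J_n^2=O(\phi(n))$, and both the law of large numbers and convergence of $H^{(n)}$ fail. By Theorem 3, the same kernels satisfy both under every adaptive rule whose steps are bounded by a nonincreasing sequence $o(t^{b-1})$.

Roberts' example lies on the same boundary at $b=1$. Its first coordinate is an adaptive chain with two admissible kernels, for which $\phi(n)$ is of order $n$ and $J_n^2\le n\log2$.
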